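# Geometric Quantiles and Random Hyperplanes: A Rearrangement Inequality and the Quantile Process on the Whole Ball

Claude

*Autonomous unpublished manuscript*

Let $Q_X$ be the geometric quantile function of a random vector $X$ in $\mathbb R^d$, $d\ge2$, and let $U$ be uniform on the unit ball. It is shown that, for every distribution, $Q_X(U)$ is distributed as the common point of $d$ random hyperplanes drawn through $d$ independent copies of $X$. The same construction shows that $Q_X(U)-Q_{X'}(U)$ is dominated in the convex order by $Q_{X-X'}(U)$ whenever $X-X'$ is integrable. In particular, the map from a distribution to its quantile function is Lipschitz from the Wasserstein distance $W_1$ into $L^1$ of the ball, and the best constant is $d$. This map is Hadamard differentiable at every distribution other than a point mass. For such distributions, the sample quantile process converges weakly in $L^1$ of the entire ball if and only if $\int_0^\infty \{\Pr(|X|>t)\}^{1/2}dt<\infty$, and geometric trimmed means are always asymptotically normal. For distributions not carried by a line, a necessary and sufficient condition is also obtained in $L^p$, $1<p<2$. No density is assumed anywhere. Finally, L estimates with polynomial weights turn out to be exact V statistics.

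KEY WORDS: Bahadur representation; Convex order; Geometric quantiles; L estimates; L moments; Quantile process; Random hyperplanes; Wasserstein distance.

## 1. INTRODUCTION

Much of the theory of univariate quantiles rests on two facts that require no regularity. The first is the quantile transform: at a uniformly distributed level $U$, the quantile $Q_X(U)$ has the distribution of $X$. The second is that sorting brings two variables closer together, in the sense that $E\varphi\{Q_X(U)-Q_{X'}(U)\}\le E\varphi(X-X')$ for convex $\varphi$ (Lorentz 1953). Together they identify the $L^1$ distance between quantile functions with the Wasserstein distance, which is also the $L^1$ distance between distribution functions (Vallender 1974). They underlie the theory of L moments (Hosking 1990) and the limit theory of the quantile process in $L^1$ (del Barrio, Giné, and Matrán 1999; Beare and Kaji 2025).

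Chaudhuri (1996) defined geometric quantiles in $\mathbb R^d$, indexed by the open unit ball, and derived a Bahadur representation at each fixed index when there is a locally bounded density. He also made two proposals that concern the quantile function as a whole. One was to build trimmed means and other L estimates by integrating it over the ball. The other was that the sample quantile process, with its index ranging over the ball, should have a Gaussian limit under suitable conditions.

Functional limit theorems on compact sets of indices were later proved under regularity conditions (Koltchinskii 1997; Dhar, Chakraborty, and Chaudhuri 2014). L estimates and descriptive measures were studied by Chakraborty (2001) and Serfling (2004). Infinite-dimensional and dimension-invariant results are due to Chakraborty and Chaudhuri (2014) and Gnettner, Yeon, and Kokoszka (2026), and continuity in the underlying distribution was studied by Passeggeri and Reid (2022).

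Near the boundary of the ball, geometric quantiles diverge even for bounded data (Girard and Stupfler 2017; Paindaveine and Virta 2021; Singha, Kratz, and Vadlamani 2026). Hence they cannot transport the uniform distribution to that of the data. Their failure to transport a fixed reference distribution is the main point of contrast with quantiles based on optimal transport (Hallin, del Barrio, Cuesta-Albertos, and Matrán 2021; Hallin and Konen 2024). To our knowledge, no counterpart of the two univariate facts has been available for geometric quantiles, and no criterion has been known for convergence of the unweighted quantile process on the whole ball.

This article shows that both facts have exact counterparts, and uses them to answer Chaudhuri's two questions. In Section 2 we represent the geometric quantile at a random index by random hyperplanes. We then obtain the rearrangement inequality and a sharp Wasserstein bound. In Section 3 we establish differentiability of the quantile map, find necessary and sufficient conditions for convergence of the quantile process in integral norms, and treat L estimates. Section 4 contains some remarks, and the proofs are in the Appendix.

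## 2. GEOMETRIC QUANTILES AS A REARRANGEMENT

Throughout, $d\ge2$, $B$ is the open unit ball of $\mathbb R^d$, $\kappa$ is its volume, and $\mu$ is normalized Lebesgue measure on $B$. The random vector $U$ has law $\mu$, and $\|\cdot\|_p$ is the norm of $L^p=L^p(\mu;\mathbb R^d)$. A distribution is *nondegenerate* if it is not a point mass.

For $X$ with an arbitrary distribution $P$, put $h_P(q)=E(|q-X|-|X|)$. The geometric quantile $Q_P(u)=Q_X(u)$, $u\in B$, is a minimizer of $h_P(q)-\langle u,q\rangle$. The minimizers form the subdifferential at $u$ of the convex conjugate of $h_P$, which is finite on $B$. Hence $Q_P(u)$ is unique for almost every $u$, even if $P$ is carried by a line.

Let $S(z)=z/|z|$ and $H(z)=|z|^{-1}\{I-S(z)S(z)^T\}$, both set to zero at $z=0$, and define
$$F_P(q)=E\,S(q-X),\qquad D_P(q)=E\,H(q-X).$$
The matrix $D_P(q)$ is Chaudhuri's $\mathbf D_1(q)$. It is finite for Lebesgue-almost every $q$.

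Let $\sigma$ be the uniform distribution on the unit sphere, and let $\tau$ be the absolute value of one coordinate of a vector with law $\sigma$. With $c=1/E\tau$,
$$|x|=c\int|\langle\theta,x\rangle|\,\sigma(d\theta).\tag{1}$$

### 2.1 A Quantile Transform

Let $\Theta$ be a random matrix whose rows $\theta_1^T,\dots,\theta_d^T$ are unit vectors, with density proportional to $|\det\Theta|$ with respect to $\sigma^{\otimes d}$. Let $\xi_1,\dots,\xi_d$ be the columns of $\Theta^{-1}$. The hyperplanes through points $x_1,\dots,x_d$ with normals $\theta_1,\dots,\theta_d$ meet at
$$Y(x_1,\dots,x_d)=\sum_{j=1}^d\langle\theta_j,x_j\rangle\,\xi_j .$$
In the plane, the first line has a uniform direction, and the angle from it to the second has density $\frac12\sin\alpha$ on $(0,\pi)$.

**Theorem 2.1.1.** *Let $P$ be any distribution on $\mathbb R^d$, and let $X_1,\dots,X_d$ be independent with law $P$ and independent of $\Theta$. Then $Q_P(U)$ and $Y(X_1,\dots,X_d)$ have the same distribution, namely*
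$$\kappa^{-1}\det D_P(q)\,dq+\sum_xP(\{x\})^d\,\delta_x .\tag{2}$$

For $d=1$ the construction gives $Y=X_1$, the classical quantile transform. What matters in higher dimensions is that $Y$ is *linear* in the observations.

**Fact 2.1.2.** *$Q_P\in L^1$ if and only if $E|X|<\infty$, and then $\int Q_P\,d\mu=EX$. If $P$ is nondegenerate, then $Q_P\notin L^2$.*

Chaudhuri's trimmed mean is the average of $Q_P$ over $rB$. It therefore tends to the ordinary mean, when that exists, as $r\uparrow1$, although the quantiles being averaged diverge.

Several ingredients are classical. The determinant weight is familiar from the volume formula for zonoids and from vertices of Poisson hyperplane tessellations (Schneider and Weil 2008). Zonoids were linked to multivariate $L_1$ objective functions by Koshevoy, Möttönen, and Oja (2004). The integral in Fact 2.1.2 is the functional Steiner point of $h_P$ in the sense of Sellke (2020). We also use Jacobi's expression of a least squares fit as an average of exact fits to elemental subsets (see Mayo and Gray 1997).

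### 2.2 A Rearrangement Inequality and Wasserstein Stability

Our central result compares the difference of two quantile functions with the quantile function of the difference.

**Theorem 2.2.1.** *Let $X$ and $X'$ be random vectors on a common probability space with $E|X-X'|<\infty$. For every convex $\varphi:\mathbb R^d\to[0,\infty)$,*
$$\int\varphi\{Q_X(u)-Q_{X'}(u)\}\,\mu(du)\le\int\varphi\{Q_{X-X'}(u)\}\,\mu(du).$$

The dependence between $X$ and $X'$ is arbitrary, and equality holds when $X'$ is constant. The inequality has the same form as Lidskii's theorem for eigenvalues of Hermitian matrices (see Bhatia 1997). It applies in particular to data sets. If the observations $x_i$ are moved to $x_i+e_i$, then the change in the sample quantile function is dominated by the quantile function of the displacements $e_i$, whatever the configuration of the $x_i$.

Let $W_p$ denote the Wasserstein distance of order $p$. Write $G_P(\theta,s)=\Pr(\langle\theta,X\rangle\le s)$, and let $\mathbb G=L^1(\sigma\otimes ds)$. Then $\|G_P-G_R\|_{\mathbb G}$ is the sliced Wasserstein distance, that is, the average over $\theta$ of the $W_1$ distance between the projections of $P$ and $R$.

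**Theorem 2.2.2.** *For all distributions $P$ and $R$,*
$$\|Q_P-Q_R\|_1\le dc\,\|G_P-G_R\|_{\mathbb G}\le d\,W_1(P,R),\tag{3}$$
*and the factor $d$ cannot be reduced. For $1\le p<2$,*
$$\|Q_P-Q_R\|_p\le d\,\{c\,E(\tau^{1-p})E(\tau^p)\}^{1/p}\,W_p(P,R),$$
*and the constant is finite. For $p\ge2$, no such bound holds with a finite constant.*

## 3. LARGE-SAMPLE THEORY ON THE WHOLE BALL

Let $X_1,X_2,\dots$ be independent with a nondegenerate law $P$, and let $P_n$ be the empirical distribution of the first $n$. Put
$$\beta(t)=\Pr(|X|>t),\qquad \Lambda=\int_0^\infty\beta(t)^{1/2}\,dt .$$

### 3.1 Bahadur Representation and the Quantile Process

Set $A_P(u)=[D_P\{Q_P(u)\}]^{-1}$ if $Q_P(u)$ is not an atom of $P$, and $A_P(u)=0$ otherwise. For a function $g(\theta,s)$, define
$$\check g(q)=2c\int\theta\,g(\theta,\langle\theta,q\rangle)\,\sigma(d\theta),\qquad L_Pg(u)=-A_P(u)\,\check g\{Q_P(u)\}.$$
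If $g\in\mathbb G$, then $\check g$ is locally integrable. By (2), both $A_P$ and $L_Pg$ are well defined almost everywhere on $B$.

**Theorem 3.1.1.** *For nondegenerate $P$, the operator $L_P:\mathbb G\to L^1$ has norm at most $dc$. Suppose that $P_k$ and $R_k$ are any distributions converging weakly to $P$, that $t_k>0$, and that $(G_{R_k}-G_{P_k})/t_k\to g$ in $\mathbb G$. Then*
$$(Q_{R_k}-Q_{P_k})/t_k\to L_Pg\quad\text{in }L^1 .$$

Convergence in the sliced distance implies weak convergence. The theorem therefore contains ordinary Hadamard differentiability as the case $P_k=P$.

Define the quantile process and its linear approximation by
$$Z_n=n^{1/2}(Q_{P_n}-Q_P),\qquad Z_n^0=n^{-1/2}\sum_{i=1}^n\psi_{X_i},\qquad \psi_x(u)=A_P(u)\,[S\{x-Q_P(u)\}+u].$$
Away from atoms, $Z_n^0$ is the normalized linear term in Chaudhuri's (1996) expansion.

**Theorem 3.1.2.** *Let $P$ be nondegenerate.*

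*a. For every $r<1$, $\|1_{rB}(Z_n-Z_n^0)\|_1\to0$ in probability, and $1_{rB}Z_n$ converges weakly in $L^1$ to a centered Gaussian element.*

*b. Let $1\le p<2$. If $p>1$, assume also that $P$ is not carried by a line. Then the following are equivalent:*

- *(i) $\int_1^\infty t^{3p-3}\beta(t)^{p/2}\,dt<\infty$;*
- *(ii) $\|Z_n\|_p$ is bounded in probability;*
- *(iii) $\|Z_n-Z_n^0\|_p\to0$ in probability, and $Z_n$ converges weakly in $L^p$ to a centered Gaussian element.*

*c. For every $n$, $E\|Z_n\|_1\le5d\Lambda$. If $\Lambda<\infty$ and $P_n^*$ is the bootstrap empirical distribution, then the conditional law of $n^{1/2}(Q_{P_n^*}-Q_{P_n})$ in $L^1$ converges weakly, in probability, to the limit law of $Z_n$.*

For $p=1$, condition (i) says that $\Lambda<\infty$. In general it holds if $X$ has a moment of some order above $6-4/p$, and it implies that all moments of order below $6-4/p$ are finite. The range of $p$ is the natural one, since by Fact 2.1.2 the quantile functions themselves lie outside $L^2$.

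On the line, convergence in $L^1$ requires both $\Lambda<\infty$ and local absolute continuity of the quantile function (Beare and Kaji 2025). It fails, for instance, for Bernoulli observations. In two or more dimensions the second requirement disappears, and discrete and singular distributions are covered.

### 3.2 L Estimates and L Moments

For a bounded measurable $J:B\to\mathbb R$, let
$$T_J(P)=\int JQ_P\,d\mu,\qquad\Psi(x)=\int J\psi_x\,d\mu,\qquad\Sigma_J=E\{\Psi(X)\Psi(X)^T\}.$$
The trimmed mean corresponds to $J=r^{-d}1_{rB}$. The matrix $\Sigma_J$ may be singular.

**Theorem 3.2.1.** *Let $J$ be bounded and measurable. In parts a and b, let $P$ be nondegenerate.*

*a. If $J$ vanishes outside $rB$ for some $r<1$, or if $\Lambda<\infty$, then $n^{1/2}\{T_J(P_n)-T_J(P)\}$ converges in law to $N(0,\Sigma_J)$.*

*b. If $E|X|^2<\infty$, then $n^{1/2}\{T_J(P_n)-ET_J(P_n)\}$ converges in law to $N(0,\Sigma_J)$, and for every $n$,*
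$$n\,E|T_J(P_n)-ET_J(P_n)|^2\le d^2\,\|J\|_\infty^2\,E|X-EX|^2 .$$

*c. If $J$ is a polynomial of degree $m$, then there is a kernel $k_J(x_1,\dots,x_{d+m})$, bounded by a multiple of $\sum_i|x_i|$, such that $T_J(R)=\int k_J\,dR^{\otimes(d+m)}$ for every distribution $R$ with a finite mean.*

The univariate trimmed mean is not asymptotically normal when a trimming level falls at a gap in the support (Stigler 1973). Part a shows that this cannot happen for $d\ge2$. Part b is the analog of Stigler's (1974) theorem, with no continuity condition on $J$.

Part c provides multivariate L moments. The vectors $T_J(P)$ with polynomial $J$ exist whenever $E|X|<\infty$. They determine $Q_P$, and hence $P$ by Koltchinskii (1997, thm. 2.5). Their sample versions are V statistics, and the corresponding U statistics are exactly unbiased. For other notions of multivariate L moments, see Serfling and Xiao (2007) and Decurninge (2014).

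## 4. SOME CONCLUDING REMARKS

1. No quantile function that transports a fixed reference law to $P$ can be Lipschitz from $W_1$ into $L^1$ when $d\ge2$. The $L^1$ distance between two such maps is at least $W_1$. A reverse bound would therefore embed the planar $W_1$ metric into $L^1$ with finite distortion, which Naor and Schechtman (2007) proved impossible. So the stability in (3) can be had only by giving up the transport property. Being the gradient of a convex function, $Q_P$ is instead the optimal transport from $\mu$ to the law (2).

2. The proofs of the equality in law in Theorem 2.1.1, and of Theorem 2.2.1, do not use rotation invariance. They apply to any norm of the form (1) with another symmetric probability measure in place of $\sigma$, provided that $B$ is replaced by the dual unit ball. This includes the $l_p$ norms with $1\le p\le2$. For the $l_1$ norm, $Y$ has independent coordinates with the marginal laws of $X$.

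3. Our results concern averages over the index. They give no Lipschitz bound at a single index and no convergence in the supremum norm. They are also finite-dimensional, because they rely on Lebesgue measure on the ball. In Theorem 3.1.2b, the assumption that $P$ is not carried by a line is used only to pass from (i) to (iii) when $p>1$.

## APPENDIX: PROOFS

We write $P^\varepsilon$ for the convolution of $P$ with $N(0,\varepsilon^2I)$, and $\operatorname{adj}$ for the adjugate of a matrix. The letter $C$ denotes positive constants that may depend on $d$, $p$, and $P$. We begin with three lemmas.

**Lemma A.1.** *Each row $\theta_j$ of $\Theta$ has law $\sigma$ and is independent of $|\xi_j|$, and $Ef(|\xi_j|)=cE\{\tau f(1/\tau)\}$ for $f\ge0$. In particular, $E|\xi_j|=c$, the moment $E|\xi_j|^p=cE\tau^{1-p}$ is finite exactly when $p<2$, and $\Pr(|\xi_j|>t)\le Ct^{-2}$.*

*Proof.* The distance from $\theta_j$ to the span of the other rows is $1/|\xi_j|$, and $|\det\Theta|$ is this distance times a function of the other rows. Under $\sigma^{\otimes d}$, the distance is independent of those rows and is distributed as $\tau$. This gives the formula.

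A common rotation of the rows preserves both $|\xi_j|$ and the law of $\Theta$. Hence $\theta_j$ has law $\sigma$ conditionally on $|\xi_j|$. The remaining claims hold because the density of $\tau$ is bounded above and away from zero near the origin. ∎

**Lemma A.2.** *If $2E\min(|X|/M,1)<1-r$, then $|Q_P|\le M$ on $rB$. If $P_k\to P$ weakly, then $Q_{P_k}\to Q_P$ almost everywhere, $D_{P_k}\to D_P$ in $L^{d-1}_{\rm loc}(\mathbb R^d)$, and $\operatorname{adj}D_{P_k}\to\operatorname{adj}D_P$ in $L^1_{\rm loc}(\mathbb R^d)$.*

*Proof.* We have $h_P(q)\ge|q|-2E\min(|X|,|q|)$, whereas $h_P(q)\le r|q|$ at $q=Q_P(u)$ for $u\in rB$. This proves the first claim.

Under weak convergence, the 1-Lipschitz functions $h_{P_k}$ converge to $h_P$ pointwise, and hence locally uniformly. The minimizers are bounded by the first claim, so they converge wherever $Q_P(u)$ is unique.

Next write $H=H'+H''$, where $H'$ is bounded and uniformly continuous and $H''$ is supported in a small ball about zero. Since $|z|^{1-d}$ is locally integrable, the $L^{d-1}(\mathbb R^d)$ norm of $H''$ can be made arbitrarily small. Convolution with a probability measure does not increase this norm, and $H'*P_k\to H'*P$ pointwise and boundedly. This gives the convergence of $D_{P_k}$. The entries of the adjugate are homogeneous polynomials of degree $d-1$, so Hölder's inequality finishes the proof. ∎

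Now let $(\theta,y)$ be any random pair with $\theta\sim\sigma$ and $y$ real. Let $N$ be an independent standard normal variable, and fix $\varepsilon>0$. Define
$$h(q)=cE\{|\langle\theta,q\rangle-y-\varepsilon N|-|y+\varepsilon N|\}.$$
Let $\rho(q)$ be the $N(0,\varepsilon^2)$ density evaluated at $\langle\theta,q\rangle-y$. The function $h$ is smooth, with positive definite Hessian
$$D(q)=2cE\{\rho(q)\theta\theta^T\}.$$
If $y=\langle\theta,X\rangle$ with $X\sim P$ independent of $\theta$, then $h=h_{P^\varepsilon}$ by (1). In that case $D=D_{P^\varepsilon}$, because $H$ is the distributional Hessian of $|\cdot|$ when $d\ge2$.

Take $d$ independent copies of $(\theta,y,N)$, together with any accompanying variables, and form $\Theta$ and $\xi_1,\dots,\xi_d$ from them. Define
$$E^*(\cdot)=\frac{(2c)^d}{\kappa\,d!}\,E(|\det\Theta|\;\cdot\;),\qquad \pi(q)=|\det\Theta|\prod_{j=1}^d\rho_j(q).$$
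Given the pairs $(\theta_j,y_j)$, the function $\pi$ is the probability density of $Y^\varepsilon=\sum_j(y_j+\varepsilon N_j)\xi_j$.

**Lemma A.3.** *The gradient of $h$ is a diffeomorphism of $\mathbb R^d$ onto $B$; call its inverse $Q$. The functional $E^*$ is an expectation under which $\Theta$ has the law specified in Section 2.1, and $Q(U)$ has the $E^*$-law of $Y^\varepsilon$. Moreover, for each $q$ and each real random variable $w$ with $E\{\rho(q)|w|\}<\infty$,*
$$\kappa^{-1}\det D(q)=E^*\pi(q),\tag{A.1}$$
$$\kappa^{-1}\operatorname{adj}D(q)\;2cE\{\rho(q)w\theta\}=E^*\Big\{\pi(q)\sum_jw_j\xi_j\Big\}.\tag{A.2}$$

*Proof.* The gradient is an injective local diffeomorphism. Its range is open, and lies in the closed unit ball because $h$ is 1-Lipschitz. The range contains $B$, because
$$h(q)\ge|q|-2cE\min(|y+\varepsilon N|,|q|)=|q|-o(|q|).$$
So the range is $B$, and $Q(U)$ has density $\kappa^{-1}\det D$.

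Andréief's (1886) form of the Cauchy–Binet identity states that
$$d!\,\det E(ab^T)=E\{\det(a_1,\dots,a_d)\det(b_1,\dots,b_d)\},$$
where the $(a_j,b_j)$ are independent copies of a pair of random vectors with $E(|a||b|)<\infty$. Taking $a=\rho\theta$ and $b=\theta$ gives (A.1). Now let $b$ be $\theta$ with its $i$th coordinate replaced by $w$. Cramer's rule, applied on both sides, gives the $i$th coordinate of (A.2).

Integrating (A.1) over $q$ shows that $E^*1=1$. Equation (A.1) then says that $Y^\varepsilon$ has density $\kappa^{-1}\det D$. ∎

The weight defining $E^*$ depends only on $\Theta$, so it does not change conditional laws given $\Theta$. Lemma A.1 therefore yields
$$E^*|w_j\xi_j|^p=cE(\tau^{1-p})\,E|w|^p.\tag{A.3}$$

### Proof of Theorem 2.1.1

By Lemma A.3, $Q_{P^\varepsilon}(U)$ is distributed as $Y(X_1,\dots,X_d)+\varepsilon\sum_jN_j\xi_j$, with density $\kappa^{-1}\det D_{P^\varepsilon}$. Letting $\varepsilon\to0$ and using Lemma A.2 gives the equality in law.

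To prove (2), let $\Delta$ be the mixed discriminant, the symmetric multilinear form with $\Delta(A,\dots,A)=\det A$. Let $H_\varepsilon$ be the convolution of $H$ with $N(0,\varepsilon^2I)$. Apply the preceding density formula to $P=\sum_j\lambda_j\delta_{x_j}$. Both sides are homogeneous polynomials of degree $d$ in the $\lambda_j$, and the rows of $\Theta$ are exchangeable. Comparing the coefficients of $\lambda_1\cdots\lambda_d$ shows that $Y(x_1,\dots,x_d)+\varepsilon\sum_jN_j\xi_j$ has density
$$\kappa^{-1}\Delta\{H_\varepsilon(q-x_1),\dots,H_\varepsilon(q-x_d)\}.$$

As $\varepsilon\to0$, $H_\varepsilon\to H$ in $L^{d-1}_{\rm loc}$ and locally uniformly away from zero. Suppose that the $x_j$ are not all equal. Near any point $q$, at least one argument of $\Delta$ then converges uniformly, and the other $d-1$ converge in $L^{d-1}$. So the densities converge in $L^1_{\rm loc}$, and $Y(x_1,\dots,x_d)$ has density $\kappa^{-1}\Delta\{H(q-x_1),\dots,H(q-x_d)\}$.

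If all the $x_j$ equal $x$, then $Y=x$, and this last expression vanishes because $\det H=0$. Integration with respect to $P^{\otimes d}$ gives (2). ∎

### Proof of Fact 2.1.2

Write $Y=Y(X_1,\dots,X_d)$. Since $\langle\theta_1,Y\rangle=\langle\theta_1,X_1\rangle$, Lemma A.1 gives $c^{-1}E|X|\le E|Y|\le dE|X|$. When these are finite, $EY=EX$, because $\sum_j\xi_j\theta_j^T=I$.

For the last claim we may assume that $E|X|<\infty$. Conditioning $X$ on the indicator of a suitable half-space produces a conditional expectation with a two-point law $R$. Linearity of $Y$ and Jensen's inequality give $\|Q_P\|_2\ge\|Q_R\|_2$. After a translation, the two points are $0$ and $x\ne0$. The configuration $(x,0,\dots,0)$ has positive probability under $R^{\otimes d}$, and for it $|Y|=|\langle\theta_1,x\rangle||\xi_1|$. This has infinite second moment by Lemma A.1. ∎

For later use, note that $|Y|\le\sum_j|\xi_j||X_j|$. The tail bound of Lemma A.1 thus gives, for every distribution $R$,
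$$\mu\{|Q_R|>t\}\le Ct^{-2}\int|x|^2\,R(dx).\tag{A.4}$$

### Proof of Theorem 2.2.1

We prove a more general inequality. Let $(\theta,y,y')$ be a random triple with $\theta\sim\sigma$. Suppose that, given $\theta$, the variables $y$ and $y'$ are distributed as the projections on $\theta$ of $P$ and $R$, respectively. Put $w=y-y'$, assume that $E|w|<\infty$, and let $\dot Y=\sum_jw_j\xi_j$. We claim that
$$\int\varphi(Q_P-Q_R)\,d\mu\le E^*\varphi(\dot Y).\tag{A.5}$$

Apply Lemma A.3 to $y_t=y'+tw$, $0\le t\le1$, and mark the resulting objects with a subscript $t$. Then $Q_0=Q_{R^\varepsilon}$ and $Q_1=Q_{P^\varepsilon}$. Neither $E^*$ nor $\dot Y$ depends on $t$ or $\varepsilon$.

By dominated convergence, $\nabla h_t(q)$ is continuously differentiable in $(t,q)$, and
$$\partial_t\nabla h_t(q)=-2cE\{\rho_t(q)w\theta\}.$$
Differentiate the equation $\nabla h_t\{Q_t(u)\}=u$ in $t$, and divide (A.2) by (A.1). This gives $\partial_tQ_t(u)=v_t\{Q_t(u)\}$, where
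$$v_t(q)=\frac{E^*\{\pi_t(q)\dot Y\}}{E^*\pi_t(q)}.$$
The density of $Q_t(U)$ is $E^*\pi_t$, and $\int\pi_t(q)\,dq=1$. Jensen's inequality therefore yields
$$\int\varphi(\partial_tQ_t)\,d\mu=\int\varphi\{v_t(q)\}\,E^*\pi_t(q)\,dq\le\int E^*\{\pi_t(q)\varphi(\dot Y)\}\,dq=E^*\varphi(\dot Y).$$
A second application of Jensen's inequality, to $Q_1-Q_0=\int_0^1\partial_tQ_t\,dt$, shows that $\int\varphi(Q_{P^\varepsilon}-Q_{R^\varepsilon})\,d\mu\le E^*\varphi(\dot Y)$. Letting $\varepsilon\to0$, we obtain (A.5) from Lemma A.2 and Fatou's lemma.

Finally, take $y=\langle\theta,X\rangle$ and $y'=\langle\theta,X'\rangle$, with $\theta$ independent of $(X,X')$. Then $\dot Y=Y(X_1-X_1',\dots,X_d-X_d')$. By Theorem 2.1.1, this is distributed under $E^*$ as $Q_{X-X'}(U)$. ∎

### Proof of Theorem 2.2.2

By (A.5), Minkowski's inequality, and (A.3),
$$\|Q_P-Q_R\|_p\le d\,\{cE(\tau^{1-p})E|w|^p\}^{1/p}.$$
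Taking $w=\langle\theta,X-X'\rangle$ for an optimal coupling gives $E|w|^p=E(\tau^p)W_p(P,R)^p$, and hence the $L^p$ bound. If instead $y$ and $y'$ are coupled monotonically for each $\theta$, then $E|w|=\|G_P-G_R\|_{\mathbb G}$. This coupling minimizes $E|w|$, so (3) follows.

For sharpness, take $R=\delta_0$ and $P=(1-\eta)\delta_0+\eta\delta_x$, so that $W_1(P,R)=\eta|x|$ and $Q_R=0$. On the event that exactly one of $X_1,\dots,X_d$ equals $x$, the conditional mean of $|Y|$ is $|x|$, by Lemma A.1. Thus $\|Q_P\|_1\ge d\eta(1-\eta)^{d-1}|x|$, and we let $\eta\to0$. For the same pair and $p\ge2$, Fact 2.1.2 gives $\|Q_P-Q_R\|_p=\infty$. ∎

### Proof of Theorem 3.1.1

We split the proof into three steps.

*Step 1: boundedness.* Where it is finite, $D_P(q)$ is singular only if $P$ is carried by a line through $q$. For nondegenerate $P$ it is thus invertible almost everywhere, and (2) gives
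$$\|L_Pg\|_1=\kappa^{-1}\int|\operatorname{adj}D_P(q)\,\check g(q)|\,dq.\tag{A.6}$$

Apply (A.2) with $y=\langle\theta,X\rangle$ and $w=g(\theta,\langle\theta,q\rangle)/\rho(q)$. For almost every $q$,
$$\kappa^{-1}|\operatorname{adj}D_{P^\varepsilon}(q)\,\check g(q)|\le d\,E^*\Big\{|\det\Theta|\,|\xi_1|\,|g(\theta_1,\langle\theta_1,q\rangle)|\prod_{j\ge2}\rho_j(q)\Big\}.$$
Integrate over $|q|\ge M$, and change variables from $q$ to $\Theta q$. Writing $Y_s=s\xi_1+\sum_{j\ge2}(\langle\theta_j,X_j\rangle+\varepsilon N_j)\xi_j$, we get
$$\kappa^{-1}\int_{|q|\ge M}|\operatorname{adj}D_{P^\varepsilon}\,\check g|\,dq\le d\int E^*\big[|\xi_1|\,|g(\theta_1,s)|\,1\{|Y_s|\ge M\}\big]\,ds.\tag{A.7}$$

For $M=0$, the right side is $dc\|g\|_{\mathbb G}$ by Lemma A.1. As $M\to\infty$, it tends to zero uniformly over $\varepsilon\le1$ and over $P$ in any tight family; to see this, condition on $\Theta$ and use dominated convergence. Lemma A.2 and Fatou's lemma carry both conclusions over to the left side with $\varepsilon=0$. In particular, $\|L_P\|\le dc$.

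*Step 2: if $P_k\to P$ weakly, then $L_{P_k}g\to L_Pg$ in $L^1$ for every $g\in\mathbb G$.* The $P_k$ are eventually nondegenerate. By Step 1 we may take $g$ continuous with compact support, so that $\check g$ is bounded and continuous. Then (A.6), Lemma A.2, and the uniform tail bound from (A.7) give
$$\|L_{P_k}g\|_1\to\|L_Pg\|_1.\tag{A.8}$$

Let $B_0$ be the set of $u$ for which $Q_P(u)$ is not an atom of $P$. We show that $L_{P_k}g\to L_Pg$ in measure on $B_0$. Passing to a subsequence, assume that $D_{P_k}\to D_P$ almost everywhere. Fix $\eta>0$. By (2) and the theorems of Egorov and Lusin, there is a compact set $K$ such that:

- $K$ contains no atom of $P$ or of any $P_k$;
- on $K$, $D_P$ is continuous and invertible, and $D_{P_k}\to D_P$ uniformly;
- $\mu(B_0\setminus\{Q_P\in K\})<\eta$.

By (2), $\mu\{Q_{P_k}\in K\}\to\mu\{Q_P\in K\}$. Since $K$ is closed and $Q_{P_k}\to Q_P$ almost everywhere, we also have $\mu\{Q_{P_k}\in K,\,Q_P\notin K\}\to0$. So the symmetric difference of the two sets has measure tending to zero. On their intersection,
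$$|L_{P_k}g-L_Pg|\le o(1)+\omega(|Q_{P_k}-Q_P|),$$
where $\omega$ is the modulus of continuity of $D_P^{-1}\check g$ on $K$. As $\eta$ is arbitrary, convergence in measure on $B_0$ follows.

The function $L_Pg$ vanishes outside $B_0$. Fatou's lemma and (A.8) thus imply that $\int_{B\setminus B_0}|L_{P_k}g|\,d\mu\to0$ and that the norms on $B_0$ converge. The Riesz–Scheffé lemma now gives convergence in $L^1$.

*Step 3: a mean value formula.* Let $R\ne R'$ be distributions, and put $R_t=(1-t)R+tR'$ and $g=G_{R'}-G_R$. Each $R_t$ with $0<t<1$ is nondegenerate. If $g\in\mathbb G$, then
$$Q_{R'}-Q_R=\int_0^1L_{R_t}g\,dt\quad\text{in }L^1.\tag{A.9}$$

To prove this, differentiate (1) to obtain $\check G_R=F_R$. For $R^\varepsilon$ and $R'^\varepsilon$, formula (A.9) follows by differentiating $F_{R_t^\varepsilon}\{Q_{R_t^\varepsilon}(u)\}=u$ in $t$. Now let $\varepsilon\to0$, and note that $\|G_{R^\varepsilon}-G_R\|_{\mathbb G}\le\varepsilon$. The left side converges by (3). The right side converges by Steps 1 and 2 and dominated convergence.

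There is also a local version. Suppose that $|Q_{R_t^\varepsilon}|\le M$ on $rB$ for all $t,\varepsilon\in[0,1]$. Then (A.9) holds on $rB$ with $g$ replaced by $g^M=g\,1\{|s|\le M\}$, whether or not $g\in\mathbb G$. The proof is the same, because for $|q|\le M$ the value $\check g(q)$ depends only on $g^M$.

To finish, let $g_k=(G_{R_k}-G_{P_k})/t_k$. By (A.9),
$$\Big\|\frac{Q_{R_k}-Q_{P_k}}{t_k}-L_Pg\Big\|_1\le dc\,\|g_k-g\|_{\mathbb G}+\int_0^1\|L_{(1-t)P_k+tR_k}\,g-L_Pg\|_1\,dt .$$
The right side tends to zero by Step 2 and dominated convergence. ∎

### Proof of Theorem 3.1.2

Put $g_n=n^{1/2}(G_{P_n}-G_P)$ and $P_{n,t}=(1-t)P+tP_n$. If $Q_P(u)$ is not an atom, then $F_P\{Q_P(u)\}=u$. Hence
$$\psi_x=L_P(G_{\delta_x}-G_P),\qquad E\psi_X(u)=0,\qquad Z_n^0=L_Pg_n .$$

*Part a, and the implication from (i) to (iii) for $p=1$.* For fixed $M$, the central limit theorem in the Hilbert space $L^2(\sigma\otimes ds;\,|s|\le M)$ shows that $g_n^M$ has a centered Gaussian limit there, and hence in $\mathbb G$. Moreover,
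$$E\|g_n-g_n^M\|_{\mathbb G}\le\int\!\!\int_{|s|>M}\{G_P(1-G_P)\}^{1/2}\,ds\,d\sigma\le2\int_M^\infty\beta(t)^{1/2}dt.\tag{A.10}$$
If $\Lambda<\infty$, then $g_n$ therefore has a centered Gaussian limit in $\mathbb G$.

By (A.9), $Z_n=\mathcal L_ng_n$, where $\mathcal L_ng=\int_0^1L_{P_{n,t}}g\,dt$. Almost surely $P_n\to P$ weakly. On that event the operators $\mathcal L_n$, whose norms are at most $dc$, converge to $L_P$ pointwise, and hence uniformly on compact subsets of $\mathbb G$. Since $(g_n)$ is tight, $\|Z_n-L_Pg_n\|_1\to0$ in probability. This proves (iii) for $p=1$.

For part a, apply the same argument to $g_n^M$, using the local version of (A.9). By Lemma A.2 and the strong law of large numbers, a fixed large $M$ meets the requirement of that version almost surely for all large $n$.

*Part c.* For a real random variable $V$, let $\Lambda(V)=\int_0^\infty\{\Pr(|V|>t)\}^{1/2}dt$. This is the Lorentz $L^{2,1}$ norm. Take $\tau$ independent of $X$. By Jensen's inequality and the triangle inequality for this norm,
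$$E\|g_n\|_{\mathbb G}\le\sqrt2\,\Lambda(\tau|X|)\le\sqrt2\int_0^\infty\Lambda(\tau1\{|X|>t\})\,dt=\sqrt2\,\Lambda(\tau)\,\Lambda .$$
Since $E\tau^4\le3/d^2$, Markov's inequality gives $\Lambda(\tau)\le2\cdot3^{1/4}d^{-1/2}$. Comparison with a standard Gaussian vector gives $c\le(\pi d/2)^{1/2}$. Thus (3) yields $E\|Z_n\|_1\le2\cdot3^{1/4}\pi^{1/2}d\Lambda\le5d\Lambda$.

For the bootstrap, put $g_n^*=n^{1/2}(G_{P_n^*}-G_{P_n})$. Its truncations satisfy the bootstrap central limit theorem for bounded Hilbert-valued variables (Giné and Zinn 1990). The bound (A.10) holds for $g_n^*$ by Jensen's inequality. So $g_n^*$ is tight and has conditionally, in probability, the same limit as $g_n$. Since $P_n^*\to P$ weakly almost surely, the operator argument above applies to the pair $(P_n,P_n^*)$.

*The implication from (ii) to (i).* Define the shells $K_0=\{|q|\le1\}$ and $K_k=\{2^{k-1}<|q|\le2^k\}$ for $k\ge1$. Condition (i) is equivalent to
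$$\sum_k2^{k(3p-2)}\beta(2^k)^{p/2}<\infty.\tag{A.11}$$

Let $s(u)=\{E|\psi_X(u)|^2\}^{1/2}$, and put $I(O)=\int_Os\,d\mu$ for Borel sets $O\subset B$. If $O\subset rB$, then $I(O)<\infty$, by (2), Lemma A.2, and the local integrability of $\operatorname{adj}D_P$. For such a set, Minkowski's inequality gives $E\|1_OZ_n^0\|_1^2\le I(O)^2$.

A centered Gaussian vector $V$ satisfies $E|V|\ge(E|V|^2/3)^{1/2}$. The pointwise central limit theorem and Fatou's lemma thus give $\liminf_nE\|1_OZ_n^0\|_1\ge I(O)/\sqrt3$. By the Paley–Zygmund inequality and part a,
$$\Pr\{\|1_OZ_n\|_1\ge I(O)/5\}\ge1/17\quad\text{for all large }n.$$

For finitely many disjoint sets $O\subset rB$ of positive measure, Hölder's inequality gives
$$\|Z_n\|_p^p\ge\sum_O\mu(O)^{1-p}\|1_OZ_n\|_1^p .$$
A weighted average of indicators of events, each of probability at least $1/17$, is at least $1/34$ with probability at least $1/34$. Hence (ii) bounds $\sum_O\mu(O)^{1-p}I(O)^p$ by a constant that depends neither on the sets nor on $r$. Put $O_k=\{Q_P\in K_k\}$, apply this bound to the sets $O_k\cap rB$, and let $r\uparrow1$. We obtain
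$$\sum_k\mu(O_k)^{1-p}I(O_k)^p<\infty.\tag{A.12}$$

It remains to bound $I(O_k)$ from below. Let $X'$ be an independent copy of $X$. By (2),
$$I(O_k)=\kappa^{-1}\int_{K_k}\Big[\tfrac12E\big|\operatorname{adj}D_P(q)\{S(q-X')-S(q-X)\}\big|^2\Big]^{1/2}dq .$$
Put $t=2^{k-1}$ and $e=S(q)$. The law of $X/t$ tends to $\delta_0$ as $k\to\infty$, and $\operatorname{adj}H(q)=|q|^{1-d}ee^T$. By Lemma A.2 and scaling, for large $k$ the operator norm bound
$$\big\||q|^{d-1}\operatorname{adj}D_P(q)-ee^T\big\|\le1/8$$
holds on at least three quarters of $K_k$ by volume. The inequality
$$\Pr(|X|>8t,\ \langle e,X\rangle\ge0)\ge\beta(8t)/2$$
holds for at least one of $q$ and $-q$. So both hold on at least a quarter of $K_k$.

Fix such a $q$. If $|X|>8t$ and $\langle e,X\rangle\ge0$, then $\langle e,S(q-X)\rangle\le1/3$. If $|X'|\le t/11$, then $\langle e,S(q-X')\rangle\ge5/6$. When both events occur,
$$|q|^{d-1}\big|\operatorname{adj}D_P(q)\{S(q-X')-S(q-X)\}\big|\ge\tfrac12-\tfrac28=\tfrac14 .$$
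Since $\Pr(|X'|\le t/11)\to1$, it follows that
$$I(O_k)\ge C^{-1}2^k\beta(2^{k+2})^{1/2}\quad\text{for all large }k.\tag{A.13}$$

Statement (ii) for $p$ implies (ii) for $p=1$. Then (A.12) and (A.13) give $\Lambda<\infty$, and so $E|X|^2<\infty$. By (A.4), $\mu(O_k)\le C4^{-k}$. Inserting this bound and (A.13) into (A.12) gives (A.11).

*The implication from (i) to (iii) for $1<p<2$.* By (A.11), $\beta(t)=O(t^{-(6-4/p)})$. Hence $\Lambda<\infty$, $E|X|^2<\infty$, and (iii) holds in $L^1$. We upgrade it to $L^p$ by a uniform integrability argument.

Choose three noncollinear points in the support of $P$. Around them take closed balls so small that no line meets all three. Let $\Omega_n$ be the event that $P_n$ gives each ball at least half of its $P$-mass and that $\int|x|^2dP_n\le1+E|X|^2$. Then $\Pr(\Omega_n)\to1$.

For $x\ne q$ we have $v^TH(q-x)v=|v\wedge(q-x)|^2/|q-x|^3$. If $x_1,x_2,x_3$ lie in the three balls, then taking differences shows that
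$$\sum_{i=1}^3|v\wedge(q-x_i)|^2\ge C^{-1}(|v|^2+|v\wedge q|^2).$$
On $\Omega_n$, every $R=P_{n,t}$ with $0\le t\le1$ therefore satisfies
$$v^TD_R(q)v\ge C^{-1}(1+|q|)^{-3}(|v|^2+|v\wedge q|^2).$$
Using $|D^{-1}z|^2\le\|D^{-1}\|\,z^TD^{-1}z$, we deduce that
$$|D_R(q)^{-1}z|\le C\{8^k|\langle S(q),z\rangle|+4^k|z|\},\qquad q\in K_k .$$
Thus, on $\Omega_n$, we have $|L_Rg_n|\le C\,\Gamma_{nk}$ on the set $\{Q_R\in K_k\}$, where
$$\Gamma_{nk}=\sup_{q\in K_k}\{8^k|\langle S(q),\check g_n(q)\rangle|+4^k|\check g_n(q)|\}.$$
By (A.4), that set has measure at most $C4^{-k}$.

Now $\check g_n(q)=n^{1/2}(F_{P_n}-F_P)(q)$ is the empirical process at the function $x\mapsto S(q-x)-S(q)$. For $q\ne0$,
$$|S(q-x)-S(q)|\le2\min(1,|x|/|q|),\qquad|\langle S(q),S(q-x)-S(q)\rangle|\le2\min(1,|x|/|q|)^2 .$$
The coordinates of the first function, and the second function, are semialgebraic in $(q,x)$. They therefore form VC-subgraph classes whose index depends only on $d$. For such a class, the second moment of the supremum of the empirical process is at most a constant times that of the envelope (van der Vaart and Wellner 1996, thms. 2.6.7 and 2.14.1). Consequently,
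$$E\Gamma_{nk}^2\le Cm_k^2,\qquad m_k^2=4^k\{1+E\min(|X|,2^k)^4\}\le C4^k\Big\{1+\sum_{j\le k}16^j\beta(2^j)\Big\}.$$
Since $p<2$, summing first over $k$ and using (A.11) gives
$$\sum_k4^{-k}m_k^p\le C\sum_k2^{k(p-2)}\Big\{1+\sum_{j\le k}4^{jp}\beta(2^j)^{p/2}\Big\}<\infty .$$

Let $\varphi_b(z)=(|z|-b)_+^p$. By (A.9) and Jensen's inequality, on $\Omega_n$ both $\int\varphi_b(Z_n)\,d\mu$ and $\int\varphi_b(Z_n^0)\,d\mu$ are at most $C\sum_k4^{-k}(C\Gamma_{nk}-b)_+^p$. The expectation of this bound is at most
$$C\sum_k4^{-k}\min(m_k^p,\,b^{p-2}m_k^2),$$
which tends to zero as $b\to\infty$, uniformly in $n$.

The integral $\int\varphi_b(z)\,d\mu$ is the $p$th power of the $L^p$ distance from $z$ to its radial truncation at level $b$. This truncation is a uniformly continuous map from $L^1$ into $L^p$. It follows that $\|Z_n-Z_n^0\|_p\to0$ in probability.

By lower semicontinuity and the portmanteau theorem, the $L^1$ limit of $Z_n$ lies in $L^p$ almost surely. It is Gaussian there, because bounded functions are dense in the dual of $L^p$. Weak convergence in $L^p$ now follows from that of the truncations (Billingsley 1999, thm. 3.2).

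Finally, (iii) obviously implies (ii). ∎

### Proof of Theorem 3.2.1

*Part a.* If $J$ vanishes outside $rB$, then $\Psi$ is bounded, because $\|A_P\|$ is integrable over $rB$. If $E|X|<\infty$, then $|\Psi(x)|\le d\|J\|_\infty E|x-X|$, by Theorem 3.1.1 and (3). So $\Psi(X)$ is centered and square integrable under either hypothesis of part a, and also under that of part b. Theorem 3.1.2 and the ordinary central limit theorem give the claim.

*Part b.* Obtain $P_n'$ from $P_n$ by replacing $X_1$ with an independent copy $X_1'$. Put $g=G_{\delta_{X_1'}}-G_{\delta_{X_1}}$, so that $\|g\|_{\mathbb G}=|X_1'-X_1|/c$. By (A.9),
$$n\{T_J(P_n')-T_J(P_n)\}=\int_0^1\!\!\int J\,L_{(1-t)P_n+tP_n'}\,g\;d\mu\,dt,$$
both sides being zero if $X_1'=X_1$. This quantity is at most $d\|J\|_\infty|X_1'-X_1|$ in norm. The Efron–Stein (1981) inequality then gives the variance bound.

By Step 2 in the proof of Theorem 3.1.1, the same quantity converges almost surely to $\Psi(X_1')-\Psi(X_1)$. By domination it also converges in mean square. Applied to $T_J(P_n)-n^{-1}\sum_i\Psi(X_i)$, the Efron–Stein inequality now shows that this difference has total variance $o(1/n)$. Asymptotic normality follows.

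*Part c.* The subdifferential of $h_R$ at $q$ is the closed ball with center $F_R(q)$ and radius $R(\{q\})$. Conditionally on $Q_R(U)=q$, the index $U$ is uniform on this ball, and equals $F_R(q)$ if the radius is zero. Let $U'\sim\mu$ be independent of everything else. By Theorem 2.1.1,
$$(U,\,Q_R(U))\quad\text{and}\quad(F_R(Y)+R(\{Y\})U',\,Y)$$
have the same law, where $Y$ is formed from $d$ independent observations from $R$.

Let $\tilde S$ agree with $S$ except that $\tilde S(0)=U'$. Then $F_R(Y)+R(\{Y\})U'=\int\tilde S(Y-x)\,R(dx)$. For a monomial $J(u)=u_{i_1}\cdots u_{i_m}$, we may therefore take
$$k_J(x_1,\dots,x_{d+m})=E\Big[Y(x_1,\dots,x_d)\prod_{l=1}^m\tilde S_{i_l}\{Y(x_1,\dots,x_d)-x_{d+l}\}\Big],$$
the expectation being over $\Theta$ and $U'$. By Lemma A.1, $|k_J|\le\sum_{j\le d}|x_j|$. General polynomials follow by linearity. ∎
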